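# The Exact Trade-off Between Accuracy and Actuation in Extremum Seeking with a Distributed Diffusion PDE Under Worst-Case Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the steady-state errors that deterministic extremum seeking can guarantee when a scalar map is driven by the spatial integral of a boundary-actuated diffusion PDE. The map is at least as steep as a concave quadratic with Hessian $H$. Its optimal value may drift arbitrarily within a given modulus of continuity $m$, and its optimizer settles at an unknown time. We find the exact set of achievable pairs of actuator error and optimizer error. The lower bound already holds for the quadratic map, and a sampled controller attains it from every initial state. The main tool is a sharp bound on how fast the PDE output can move when both input and output are bounded. Both errors can be made zero if and only if $\liminf_{h\to0}m(h)/\sqrt h=0$. For $m(h)=\sigma\sqrt h$, their product is at least $\sqrt\pi\sigma/(4|H|)$. This constant is sharp, and sinusoidal probing misses it by a factor greater than $1.6$.

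## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map online by perturbing its input and observing the response [2]. The perturbation has two costs: it shakes the actuator, and it keeps the map away from its optimum. When a partial differential equation (PDE) separates the actuator from the map, one cost can be traded for the other.

*Literature Review.* Feiling et al. [3] designed ESC for a map driven by a boundary value of a diffusion PDE. Coutinho, Oliveira and Krstić [1] treated the distributed case, in which the map is driven by the integral of the state. For a static quadratic map probed by $a\sin\omega t$, they give local convergence with residual errors $\mathcal O(a+1/\omega)$ at the map and, for large $\omega$, $\mathcal O(a\sqrt\omega+1/\omega)$ at the actuator. The distributed wave equation is studied in [5].

For boundary outputs and exact measurements of a static map, Yilmaz, Diagne and Krstić [4] remove the residual errors with a decaying perturbation. Guay and Dochain [6] use the half-order response of a heated boundary to obtain practical convergence without knowing the plant coefficients. In finite dimensions, Suttner and Dashkovskiy [7] prove robustness to bounded disturbances under strong, fast probing, and Tan, Nešić and Mareels [8] compare perturbation shapes. All these works analyze particular feedback loops, so they do not say how small the two errors in [1] can be made.

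*Contributions.* We answer that question for every modulus of continuity of the optimal value, including the static case.

1. We solve an extremal version of the trajectory generation problem in [1]: find the largest output change in a given time under amplitude bounds on both input and output (Lemma 2). The extremal input is an asymmetric pair of pulses.
2. We deduce a lower bound on the two errors for every deterministic controller that can recover from one arbitrarily slow move of the optimizer (Theorem 1).
3. We attain this bound exactly and globally, also for nonquadratic maps in a sector (Theorem 2), and derive explicit error laws (Theorem 3).

Several ingredients are classical. Indistinguishable scenarios are standard in optimal recovery [9]. The update law is a sign version [11] of the Kiefer–Wolfowitz method [10], with waiting times as in [12]. Lemma 1 uses a resolvent of the first kind [13], and its restart formula is the overshoot formula for subordinators [14, Ch. III]. Lemma 2 is an inequality of Landau–Kolmogorov type. Related inequalities in [15] estimate a fractional derivative, whereas here an operator of order one half supplies the constraint.

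*Organization.* Section II states the problem and constructs the perturbation signal. Section III proves the main results. Section IV evaluates them for the example of [1], and Section V concludes.

*Notation.* We write $(f*g)(t)=\int_0^tf(t-u)g(u)\,du$ and $x^+=\max\{x,0\}$. The relation $f\sim g$ means $f/g\to1$. Inputs are measurable and locally bounded.

## II. Problem Formulation

### A. A motivating example

Suppose that the performance of a heated room is a quadratic function of its heat content $\Theta$, plus a term that varies with occupancy and weather. Moving the optimizer from $0$ to $r$ changes the measurement by $-Hr\Theta(t)$ plus a constant. If the external term can vary as quickly as $Hr\Theta(t)$, it can hide the move. The controller must therefore change $\Theta$ quickly while keeping it near the optimizer, and diffusion limits how quickly a bounded actuator can do so.

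### B. Achievable errors

The actuator dynamics are those of [1]:
$$
\Theta(t)=\int_0^L\alpha(x,t)\,dx,\qquad \alpha_t=\alpha_{xx},\qquad \alpha_x(0,t)=0,\qquad \alpha(L,t)=\theta(t), \tag{1}
$$
where $L$ is known and $\alpha(\cdot,0)\in L^2(0,L)$. The measurement is
$$
y(t)=y^*(t)+Q\big(\Theta(t)-\Theta^*(t)\big). \tag{2}
$$
Fix $H<0$ and a nondecreasing function $m:(0,\infty)\to[0,\infty)$.

**Assumption 1.** The unknown functions in (2) satisfy:

- (i) $Q\in C^1(\mathbb R)$, $Q(0)=0$, and $zQ'(z)\le Hz^2$ for all $z$;
- (ii) $|y^*(t+h)-y^*(t)|\le m(h)$ for all $t\ge0$ and $h>0$;
- (iii) $\Theta^*$ is piecewise continuous and is constant after an unknown finite time.

The setting of [1] is $Q(z)=Hz^2/2$, $m=0$ and constant $\Theta^*$. Sensor noise can be included in $y^*$, since $m$ need not vanish at zero. Condition (iii) rules out performing one very large experiment and then ceasing to adapt.

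**Definition 1.** A pair $(\delta,\Delta)\in[0,\infty)^2$ is *achievable* if some deterministic causal controller $y\mapsto\theta$ has the following property. For every initial state of (1) and all functions satisfying Assumption 1, the closed loop has a solution on $[0,\infty)$, and every such solution satisfies
$$
\limsup_{t\to\infty}|\theta(t)-\Theta^*(t)/L|\le\delta,\qquad
\limsup_{t\to\infty}|\Theta(t)-\Theta^*(t)|\le\Delta. \tag{3}
$$

The actuator error is measured from $\Theta^*/L$ because (1) has static gain $L$. This agrees with [1] when $L=1$. For the quadratic map, the second bound is equivalent to $\limsup(y^*-y)\le|H|\Delta^2/2$. Thus (3) covers all three ultimate bounds of [1, Theorem 2].

### C. Input–output description

The transfer function of (1) is $\tanh(L\sqrt s)/\sqrt s$. Separation of variables gives
$$
\Theta=k*\theta+\zeta,\qquad k(t)=\frac2L\sum_{j\ge0}e^{-\lambda_jt},\qquad \lambda_j=\frac{(2j+1)^2\pi^2}{4L^2}. \tag{4}
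$$
The free response $\zeta$ and its derivative are $\mathcal O(e^{-\lambda_0t})$ for $t\ge1$. The step response $F(t)=\int_0^tk$ is concave and increases to $L$. For a bounded input on $\mathbb R$, write
$$
\mathcal K\theta(t)=\int_0^\infty k(u)\theta(t-u)\,du.
$$

Poisson summation gives $\sqrt{\pi t}\,k(t)=1+2\sum_{j\ge1}(-1)^je^{-j^2L^2/t}$. Hence
$$
1-2e^{-L^2/t}\le\sqrt{\pi t}\,k(t)\le1. \tag{5}
$$

We also use
$$
\ell(t)=\frac1L+\frac2L\sum_{j\ge1}e^{-j^2\pi^2t/L^2},\qquad \nu=-\ell'.
$$
The function $\ell$ is locally integrable, with Laplace transform $\coth(L\sqrt s)/\sqrt s$. Therefore $k*\ell=1$.

Both $k$ and $\nu$ are positive sums of decaying exponentials, so they are decreasing and log-convex. In particular, for $h>0$,
$$
\frac{k(u+h)}{k(u)}\ \text{ and }\ \frac{\nu(u+h)}{\nu(u)}\ \text{ are nondecreasing in }u. \tag{6}
$$

The first lemma expresses the memory of the PDE through its past *output*. This lets us use an input constraint and an output constraint together.

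**Lemma 1.** For $t,v>0$, let $P_t(v)=\int_0^tk(t-u)\nu(u+v)\,du>0$.

(a) We have $\int_0^\infty P_t=1-F(t)/L$. If $\theta$ is bounded and $\Theta=\mathcal K\theta$, then
$$
\Theta(t)=\int_0^tk(t-u)\theta(u)\,du+\int_0^\infty P_t(v)\Theta(-v)\,dv. \tag{7}
$$
Consequently, if $|\Theta|\le a$ up to some time and $|\theta|\le a/L$ afterwards, then $|\Theta|\le a$ at all times.

(b) For $\tau,h>0$, put $c=k(\tau+h)/k(\tau)\in(0,1)$ and
$$
\phi(u)=k(\tau+h-u)-c\,k(\tau-u)\mathbf 1_{\{u<\tau\}},\qquad J=P_{\tau+h}-cP_\tau.
$$
Then $\phi\le0$ on $(0,\tau)$, $\phi>0$ on $(\tau,\tau+h)$, and $J\ge0$ on $(0,\infty)$.

*Proof.* (a) Using $k*\ell=1$ at times $t$ and $t+v$, we obtain
$$
\int_0^vP_t=\int_0^tk(t-u)[\ell(u)-\ell(u+v)]\,du=\big(k(t+\cdot)*\ell\big)(v). \tag{8}
$$
As $v\to\infty$, the middle expression tends to $1-F(t)/L$. Convolving (8) with $k$ and differentiating gives $k*P_t=k(t+\cdot)$ almost everywhere. By Fubini's theorem,
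$$
\int_0^\infty k(t+u)\theta(-u)\,du=\int_0^\infty P_t(v)\Theta(-v)\,dv,
$$
which proves (7). For the last assertion, translate time and bound (7) by $aF(t)/L+a(1-F(t)/L)=a$.

(b) The signs of $\phi$ follow from (6). By definition,
$$
J(v)=\int_0^{\tau+h}\phi(u)\nu(u+v)\,du.
$$
The choice of $c$ gives $\phi(u)=\mathcal O(u)$ at zero, and $\int_0^1u\nu(u)\,du\le\int_0^1\ell<\infty$. Thus $\phi\nu$ is integrable. By dominated convergence, $J$ extends continuously to zero, with $J(0)=\int_0^{\tau+h}\phi\nu$.

By (8), $\int_0^vJ=(q*\ell)(v)$, where $q(u)=k(\tau+h+u)-ck(\tau+u)=\mathcal O(u)$. It follows that
$$
\int_0^vJ=\mathcal O\Big(v\int_0^v\ell\Big)=o(v)\qquad(v\to0),
$$
so $J(0)=0$. We may therefore write
$$
J(v)=\int_0^{\tau+h}\phi(u)\nu(u)\left[\frac{\nu(u+v)}{\nu(u)}-\frac{\nu(\tau+v)}{\nu(\tau)}\right]du.
$$
By (6), the bracket is nonpositive for $u<\tau$ and nonnegative for $u>\tau$. The integrand is therefore nonnegative. ∎

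### D. Trajectory generation for the optimal perturbation signal

For $0<a<bL$ and $h>0$, define
$$
D(h;a,b)=\sup\big\{|\mathcal K\theta(h)-\mathcal K\theta(0)|:\ |\theta|\le b,\ |\mathcal K\theta|\le a\text{ on }\mathbb R\big\}. \tag{9}
$$
Define $\tau>0$ and $E$ by
$$
F(\tau)=\frac{2a}{b+a/L},\qquad E(h)=2bF(h)-\Big(b+\frac aL\Big)\big[F(\tau+h)-F(\tau)\big]. \tag{10}
$$
We have $E(0)=0$, $E'(h)\ge(b-a/L)k(h)>0$ and $E(\infty)=bL+a>2a$. Hence there is a unique $T>0$ with $E(T)=2a$. Both $\tau$ and $T$ depend on $(a,b)$ only through $a/b$.

**Lemma 2.** We have
$$
D(h;a,b)=\min\{E(h),2a\}. \tag{11}
$$
For $h\le T$, this increment is attained between times $\tau$ and $\tau+h$ by
$$
S(t)=\begin{cases}a/L,&t<0,\\-b,&0\le t<\tau,\\ b,&\tau\le t<\tau+h,\\0,&t\ge\tau+h.\end{cases} \tag{12}
$$

*Proof.* Let $h\le T$. The output $\mathcal KS$ equals $a$ for $t\le0$. On $[0,\tau]$ it equals $a-(b+a/L)F(t)$ and decreases to $-a$. On $[\tau,\tau+h]$ it equals $-a+E(t-\tau)\in[-a,a]$. Afterwards it stays in $[-a,a]$ by Lemma 1(a). Thus $S$ is admissible in (9) and produces the increment $E(h)$.

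For any admissible $\theta$, with $\Theta=\mathcal K\theta$, formula (7) at times $\tau+h$ and $\tau$ gives
$$
\Theta(\tau+h)-\Theta(\tau)=\int_0^{\tau+h}\phi(u)\theta(u)\,du+\int_0^\infty J(v)\Theta(-v)\,dv-(1-c)\Theta(\tau).
$$
By Lemma 1(b), the input $S$ maximizes all three terms at once. It equals $-b$ on $(0,\tau)$ and $b$ on $(\tau,\tau+h)$, its past output is $a$, and its output at time $\tau$ is $-a$. The constraints are invariant under translation and change of sign, so (11) holds for $h\le T$.

For $h>T$, the bound $D\le2a$ is immediate. To attain it, take (12) with second pulse length $T$, and call it $S_T$. We need an admissible input that completes the same swing in time $h$. For $b'\in(a/L,b]$, the input $S_T$ built from $(a,b')$ is admissible for $(a,b)$ and completes the swing in time $T(a,b')$. This time is continuous in $b'$. It tends to infinity as $b'\downarrow a/L$, because then $\tau\to\infty$ and $E(u)\to2aF(u)/L<2a$ for every fixed $u$. Hence $T(a,b')=h$ for some $b'$. ∎

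For fixed $a,b$, relations (5), (10) and (11) give a constant $c_0>0$ such that
$$
c_0\min\{h,1\}\le D(h;a,b)\le4b\sqrt{h/\pi},\qquad \lim_{h\to0}\frac{D(h;a,b)}{\sqrt h}=\frac{4b}{\sqrt\pi}. \tag{13}
$$

## III. Main Results

Call a quadruple $(a,b,h,r)$ of positive numbers a *design* if
$$
a<bL,\qquad |H|\,r\,D(h;a,b)\ge m(h). \tag{14}
$$
Here $a$ and $b$ are the probing amplitudes at the map and at the actuator, and $r$ bounds the estimation error. Define
$$
\mathcal R=\text{closure of }\big\{(\delta,\Delta):\ \delta\ge b+r/L,\ \ \Delta\ge a+r\ \text{ for some design}\big\}. \tag{15}
$$
Sections III-A and III-B show that $\mathcal R$ is exactly the set of achievable pairs. Section III-C evaluates it.

### A. A lower bound for every controller

**Theorem 1.** Every achievable pair belongs to $\mathcal R$. This remains true if the controller also measures $\alpha$ and (3) is required only in the following cases: $Q(z)=Hz^2/2$, $\alpha(\cdot,0)=0$, $y^*$ is continuous, and $\Theta^*$ either stays at zero or makes one ramp from zero with speed at most a prescribed $\beta_0>0$.

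*Proof.* **Step 1: the nominal run.** Take a closed-loop solution with $y^*=\Theta^*=0$. Put
$$
a_0=\limsup|\Theta|\le\Delta,\qquad b_0=\limsup|\theta|\le\delta.
$$
The input is bounded, and we extend it by zero to $t<0$. By (4), $a_0\le Lb_0$. Fix $\varepsilon>0$ and set
$$
a=a_0+L\varepsilon,\qquad b=b_0+2\varepsilon,\qquad D(h)=D(h;a,b).
$$

Choose $t_0\ge0$ after which $|\theta|\le b$, $|\Theta|\le a$ and $|\mathcal K\theta|\le a-L\varepsilon/2$. Let $\chi$ be zero before $t_0$, one after $t_0+N$, and linear in between. For large $N$,
$$
|\mathcal K(\chi\theta)-\chi\mathcal K\theta|\le\frac{\sup|\theta|}{N}\int_0^\infty uk(u)\,du\le\frac{L\varepsilon}2.
$$
Thus $\chi\theta$ is admissible in (9). After $t_0+N$, the difference $\Theta-\mathcal K(\chi\theta)$ is a free response, so its derivative tends to zero. For every $\beta>0$ there is therefore a time $t_\beta\ge t_0$ such that
$$
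|\Theta(t+h)-\Theta(t)|\le D(h)+\beta h\qquad(t\ge t_\beta,\ h>0). \tag{16}
$$

**Step 2: hiding a move of the optimizer.** Define
$$
\rho=\inf_{h>0}\frac{m(h)}{|H|D(h)},\qquad \Delta_\infty=\sqrt{\frac{2\sup m}{|H|}}\in[0,\infty].
$$
Consider any $r$ with $0<r<\min\{\rho,\Delta_\infty-a\}$. Choose $h_0$ with $m(h_0)\ge|H|(a+r)^2/2$. By the lower bound in (13), some $\beta\in(0,\beta_0]$ satisfies
$$
(a+2r)\beta h\le(\rho-r)D(h)\qquad(0<h\le h_0).
$$
Let $p$ be zero until $t_\beta+h_0$, then move at speed $\beta$ to $r$ or to $-r$, and stay there. With $\Theta$ still denoting the nominal trajectory, set
$$
\Theta^*=p,\qquad y^*=\frac{|H|}2\big[(\Theta-p)^2-\Theta^2\big]=|H|\Big(\frac{p^2}2-p\Theta\Big).
$$
Then (2) gives $y=H\Theta^2/2$, which is the nominal measurement. The nominal trajectory is therefore a closed-loop solution in both new scenarios.

We check Assumption 1(ii). All values of $y^*/|H|$ lie in $[-a^2/2,\ r^2/2+ar]$, an interval of length $(a+r)^2/2$. This settles $h\ge h_0$. For $h<h_0$, the increment of $y^*$ vanishes if $t<t_\beta$. If $t\ge t_\beta$, then (16) gives
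$$
\frac{|y^*(t+h)-y^*(t)|}{|H|}\le r\big(D(h)+\beta h\big)+(a+r)\beta h\le\rho D(h)\le\frac{m(h)}{|H|}.
$$
Both scenarios are admissible. Applying (3) for both signs yields
$$
\Delta\ge a_0+r,\qquad \delta\ge b_0+r/L. \tag{17}
$$

**Step 3: membership in $\mathcal R$.** Let $r_*=\min\{\rho,(\Delta_\infty-a)^+\}$. Inequalities (17) hold for $r=r_*$, by passage to the limit if $r_*>0$ and trivially otherwise. Hence
$$
\delta+2\varepsilon\ge b+r_*/L,\qquad \Delta+L\varepsilon\ge a+r_*.
$$
If $r_*=\rho$, then $(\delta+2\varepsilon,\Delta+L\varepsilon)\in\mathcal R$, since every $r>\rho$ satisfies (14) for some $h$.

Otherwise $\Delta_\infty$ is finite, $a+r_*\ge\Delta_\infty$, and $b+r_*/L\ge\Delta_\infty/L$. For any $a'>\Delta_\infty/2$ and $b'>a'/L$, the quadruple $(a',b',T(a',b'),a')$ is a design, because $2|H|a'^2\ge\sup m$. Thus $(\Delta_\infty/L,\Delta_\infty)\in\mathcal R$, and again $(\delta+2\varepsilon,\Delta+L\varepsilon)\in\mathcal R$. Letting $\varepsilon\to0$ completes the proof. ∎

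The bound also applies to a state-space controller that guarantees (3) only for constant optimizers, provided it does so from every initial time and state. One simply restarts the constructed solution at the end of the ramp.

### B. A controller that attains the bound

Every design can be replaced by one with $h\le T$ and $r\ge a$, without increasing $b+r/L$ or $a+r$. First replace $h$ by $\min\{h,T\}$. Then, if $r<a$, replace $(a,b,h,r)$ by $(r,br/a,h,a)$. Since $D$ is homogeneous of degree one in $(a,b)$, this preserves $rD$ and $a+r$. It lowers $b+r/L$ by $(a-r)(b/a-1/L)>0$.

Fix $(\delta,\Delta)\in\mathcal R$. By (15) and compactness, there is a sequence of such designs $(a_n,b_n,h_n,r_n)$ with
$$
(a_n,b_n,r_n)\to(\bar a,\bar b,\bar r),\qquad \bar b+\bar r/L\le\delta,\qquad \bar a+\bar r\le\Delta. \tag{18}
$$
Let $\tau_n$ and $S_n$ be given by (10) and (12), and put $D_n=D(h_n;a_n,b_n)$. Choose waiting times $W_n\ge n$ such that
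$$
(1+W_n)e^{-\lambda_0W_n}\le D_n/n.
$$

The controller runs in consecutive stages $n=1,2,\dots$, starting from the estimate $\hat\Theta_1=0$. Each stage has two halves. In each half, a local clock $t'$ runs from $-W_n$ to $\tau_n+h_n$, and the input is
$$
\theta=\hat\Theta_n/L\pm S_n(t'), \tag{19}
$$
with the plus sign in the first half and the minus sign in the second. Let $Y_n^\pm$ be the increment of $y$ from $t'=\tau_n$ to $t'=\tau_n+h_n$ in the respective half. The update is
$$
\hat\Theta_{n+1}=\hat\Theta_n+\frac1n\operatorname{sign}(Y_n^+-Y_n^-). \tag{20}
$$
The controller uses four samples of $y$ per stage. It measures neither $\Theta$ nor $\alpha$.

**Theorem 2.** Under Assumption 1, the controller (19)–(20) satisfies (3) from every initial state of (1). Consequently, a pair is achievable if and only if it belongs to $\mathcal R$.

*Proof.* The closed loop is well defined, since every stage has a predetermined length greater than one. Write $\theta=\hat\Theta/L+\xi$, where $\hat\Theta$ is the piecewise constant estimate, and extend both terms by zero to $t<0$. Then
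$$
|\xi|\le B:=\sup_nb_n,\qquad |\hat\Theta(t)-\hat\Theta(t-u)|\le1+u\quad(u\ge0).
$$

**Step 1: the response to the pulses.** At a local time $t'\in[0,\tau_n+h_n]$, the input has agreed with (19) for at least $W_n$ time units. By (4),
$$
\big|\Theta(t)-\big(\hat\Theta_n\pm\mathcal KS_n(t')\big)\big|
\le|\zeta(t)|+\int_{W_n}^\infty k(u)\Big(2B+\frac{1+u}L\Big)du\le\varepsilon_nD_n, \tag{21}
$$
where $\varepsilon_n=C/n$ and $C$ does not depend on $n$.

**Step 2: the estimate.** Take $n$ so large that $\varepsilon_n<1/2$ and $\Theta^*$ has reached its final value. From now on $\Theta^*$ denotes that value. Put $z_n=\hat\Theta_n-\Theta^*$, and suppose that
$$
z_n>\frac{r_n}{1-2\varepsilon_n}.
$$
Since $r_n\ge a_n$ and $D_n\le2a_n$, we have $z_n>a_n+\varepsilon_nD_n$. By (21), $\Theta-\Theta^*$ is positive at all four sampling times.

Let $I=[-a_n+\varepsilon_nD_n,\ -a_n+(1-\varepsilon_n)D_n]$. Between the two samples of the first half, $\Theta-\Theta^*$ passes upward across $z_n+I$. In the second half it passes downward across $z_n-I$. As $Q'(z)\le-|H|z$ for $z>0$,
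$$
Y_n^+\le m(h_n)-|H|\int_I(z_n+x)\,dx,\qquad
-Y_n^-\le m(h_n)-|H|\int_I(z_n-x)\,dx.
$$
Adding these inequalities and using (14), we get
$$
Y_n^+-Y_n^-\le2m(h_n)-2|H|(1-2\varepsilon_n)D_nz_n<0.
$$
Symmetrically, $Y_n^+-Y_n^->0$ when $z_n<-r_n/(1-2\varepsilon_n)$.

Fix $r'>\bar r$. For all large $n$, the update reduces $|z_n|$ by $1/n$ whenever $|z_n|>r'$, and it never increases $|z_n|$ by more than $1/n$. The steps tend to zero and have infinite sum, so $\limsup|z_n|\le r'$. Hence $\limsup|z_n|\le\bar r$.

**Step 3: the errors at all times.** Since $|S_n|\le b_n$, we obtain $\limsup|\theta-\Theta^*/L|\le\bar b+\bar r/L$. Moreover,
$$
\Theta-\Theta^*=\zeta+\frac1L\mathcal K(\hat\Theta-\Theta^*)+\mathcal K\xi.
$$
The kernel $k/L$ is a probability density, so the upper limit of the modulus of the middle term is at most $\bar r$.

For the last term, consider any time between local time zero of a half of stage $n$ and local time zero of the next half. Back to local time $-W_n$, the signal $\pm\xi$ equals $S_n$, continued after its pulses by a constant of modulus at most $\max\{a_n,a_{n+1}\}/L$. Lemmas 1(a) and 2 give
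$$
|\mathcal K\xi|\le\max\{a_n,a_{n+1}\}+2B\big(L-F(W_n)\big).
$$
The right side tends to $\bar a$. Therefore $\limsup|\Theta-\Theta^*|\le\bar a+\bar r$, and (18) gives (3). ∎

### C. Explicit error laws

Let $\Delta_{\min}(\delta)$ be the least $\Delta$ for which $(\delta,\Delta)$ is achievable, or $+\infty$ if there is none. Put
$$
\kappa=\frac{\sqrt\pi}{4|H|}\,\liminf_{h\to0}\frac{m(h)}{\sqrt h}\in[0,\infty].
$$

**Theorem 3.** Let $\sigma>0$.

(a) If $\kappa=0$, then $(0,0)$ is achievable. If $\kappa>0$, then $\Delta_{\min}(\delta)>0$ for every $\delta$, and
$$
\lim_{\delta\to\infty}\delta\,\Delta_{\min}(\delta)=\kappa.
$$

(b) If $m(h)=\sigma\sqrt h$, every achievable pair satisfies $\delta\Delta\ge\kappa$ and $\delta\ge2\sqrt{\kappa/L}$. For such $\delta$,
$$
\Delta_{\min}(\delta)=\frac L2\left(\delta-\sqrt{\delta^2-4\kappa/L}\right). \tag{22}
$$

(c) If $m(h)=\sigma h^\gamma$ with $0<\gamma<1/2$, then, as $\delta\to\infty$,
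$$
\Delta_{\min}(\delta)\sim\frac{2-2\gamma}{1-2\gamma}\left[\frac{(1-2\gamma)\pi^\gamma\sigma}{2M_\gamma|H|\,\delta^{2\gamma}}\right]^{\frac1{2-2\gamma}}, \tag{23}
$$
where $M_\gamma=\max_{0<x\le1/3}x^{-\gamma}\psi(x)$ and $\psi(x)=1+2\sqrt x-\sqrt{1+x}$.

*Proof.* (a) Suppose that $b,r>0$ and $br>\kappa$. By (13), for every $a\in(0,bL)$ some $h$ makes $(a,b,h,r)$ a design. Letting $a\to0$ gives
$$
(b+r/L,\ r)\in\mathcal R\qquad\text{whenever }br>\kappa. \tag{24}
$$
For $\kappa=0$, let $b,r\to0$. For finite $\kappa>0$, taking $b=\delta-1$ gives $\limsup\delta\Delta_{\min}(\delta)\le\kappa$.

Now let $0<\kappa'<\kappa$. Choose $h_1$ such that $m(h)\ge4|H|\kappa'\sqrt{h/\pi}$ on $(0,h_1]$. A design with $h\le h_1$ has $br\ge\kappa'$, by (13). A design with $h>h_1$ has $(a+r)^2\ge4ar\ge2m(h_1)/|H|$, because $D\le2a$. Every point of $\mathcal R$ therefore satisfies
$$
\delta\Delta\ge\kappa'\qquad\text{or}\qquad\Delta\ge\sqrt{2m(h_1)/|H|}>0.
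$$
This proves positivity and the matching lower limit.

(b) By (13), every design has $br\ge\kappa$. Together with (24), this shows that $(\delta,\Delta)\in\mathcal R$ exactly when $\delta\ge\kappa/r+r/L$ for some $r\in(0,\Delta]$. Solving this quadratic inequality proves the claims.

(c) Let $a/b\to0$. By (5) and (10), $\tau\sim\pi a^2/b^2$, and uniformly for $0<u\le\tau$,
$$
E'(u)=\big(1+o(1)\big)\frac b{\sqrt\pi}\left(\frac2{\sqrt u}-\frac1{\sqrt{\tau+u}}\right).
$$
Integration gives $E(\tau x)=(1+o(1))\,2a\psi(x)$, uniformly for $0<x\le1$. The function $\psi$ is increasing and $\psi(1/3)=1$. Hence, uniformly for all $x>0$,
$$
D(\tau x;a,b)=\big(1+o(1)\big)\,2a\min\{\psi(x),1\}.
$$
The infimum of the values of $r$ allowed by (14) is therefore
$$
\rho(a,b)\sim A(b)\,a^{2\gamma-1},\qquad A(b)=\frac{\pi^\gamma\sigma}{2M_\gamma|H|b^{2\gamma}}.
$$
The function $a+Aa^{2\gamma-1}$ is minimized at $a_*=[(1-2\gamma)A]^{1/(2-2\gamma)}$, with value $(2-2\gamma)a_*/(1-2\gamma)$. Taking $b=\delta-1$ and $a=a_*$ gives the upper bound in (23).

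In particular, $\Delta_{\min}(\delta)\to0$. For large $\delta$, the designs that approximate $(\delta,\Delta_{\min}(\delta))$ in (15) thus have $a\le1$ and $b\le\delta+1$. By (9), $D$ is nondecreasing in $b$, so these designs have $r\ge\rho(a,\delta+1)$. The same minimization gives the lower bound. ∎

Thus, in the static setting of [1], both residual errors can be removed. They can still be removed under Hölder drift of any exponent above $1/2$, but not at or below that exponent.

At the critical exponent, the shape of the perturbation matters.

**Corollary 1.** Let $m(h)=\sigma\sqrt h$. Suppose that a controller achieves $(\delta,\Delta)$ and that, in the nominal run of Theorem 1,
$$
\theta(t)-b_0\sin(\omega t+\varphi)\to0
$$
for some $b_0\ge0$, $\omega>0$ and $\varphi$. Then $(\delta,\Delta)$ obeys the lower bounds of Theorem 3(b) with $\kappa$ replaced by
$$
\kappa_s=\frac{\sigma}{\sqrt{1.9}\,|H|}>1.6\,\kappa.
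$$

*Proof.* Put $x=L\sqrt{2\omega}$. The sinusoid produces an output of squared amplitude
$$
\frac{b_0^2}\omega\cdot\frac{\cosh x-\cos x}{\cosh x+\cos x}\le\frac{1.31\,b_0^2}\omega,
$$
because $-\cos x/\cosh x\le2e^{-x}(-\cos x)^+\le\sqrt2e^{-3\pi/4}$. Since $\sin^2u\le0.725\,u$ for $u\ge0$, its increments over time $h$ are at most $b_0\sqrt{1.9h}$.

The rest of the input is the sum of a signal bounded by $\varepsilon$ and a bounded signal that eventually vanishes. As $k$ is decreasing, the former produces increments of at most $2\varepsilon F(h)\le3\varepsilon\sqrt h$. The latter eventually produces a free response. Hence (16) holds with $D(h)$ replaced by $(\sqrt{1.9}\,b_0+3\varepsilon)\sqrt h$.

Step 2 of Theorem 1 uses $D$ only through (16) and the bound $D(h)\ge c_0\min\{h,1\}$. Applying it and letting $\varepsilon\to0$ shows that $b_0>0$ and that (17) holds with $r=\kappa_s/b_0$. ∎

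**Remark 1.** Exact convergence under drift depends on the distributed coupling. For the boundary output $\Theta=\alpha(0,t)$, the static gain is one, and the impulse response $k_0$ satisfies $k_0(0)=0$ and $C_0=\int_0^\infty|k_0'|<\infty$. Then (16) holds with $C_0bh$ in place of $D(h)$. Step 2 of Theorem 1 now shows that even the Lipschitz modulus $m(h)=\sigma h$ forces $\delta\Delta\ge\sigma/(C_0|H|)$.

## IV. Numerical Results

The following values are evaluations of the formulas above, not closed-loop simulations. As in [1], take $L=1$ and $H=-2$.

The probe $0.2\sin(10t)$ specified in [1] requires an actuator amplitude $b\approx0.629$. It moves $\Theta$ from $-0.2$ to $0.2$ in time $\pi/10\approx0.314$. With the same two amplitude bounds, (10) gives $\tau\approx0.183$ and $T\approx0.136$, so the signal (12) completes the swing about $2.3$ times faster. This ratio tends to $3$ at high frequency, where $\tau\sim\pi/\omega$ and $T\sim\tau/3$.

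For $m(h)=0.1\sqrt h$, we have $\kappa\approx0.0222$, and the least achievable actuator error is about $0.298$. The table compares (22) with Corollary 1.

| Actuator error $\delta$ | Optimal $\Delta$ | $\Delta$ with sinusoidal probing |
|---|---|---|
| 0.25 | not achievable | not achievable |
| 0.30 | 0.131 | not achievable |
| 0.40 | 0.066 | at least 0.138 |
| 1.00 | 0.023 | at least 0.037 |

## V. Conclusion

Under Assumption 1, the residual errors of deterministic ESC through the distributed diffusion PDE can be reduced to any point of the region (15), and no further. The region is determined by the step response of the PDE, and an asymmetric pair of pulses is an optimal probe.

These results concern ultimate errors under worst-case drift. No convergence rate is claimed, and reaching the boundary of the region may require pulses whose lengths tend to zero. Actuator rate limits, and random probing against disturbances independent of the probe, lead to different problems.
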